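# A simulation lemma for diffusions with mismatched noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Girsanov's theorem turns a mean squared error in the drift of a diffusion into a bound on its law, and many guarantees in sampling and reinforcement learning rest on this step. It gives nothing when the error lies in the noise covariance. We prove that the step remains valid for occupancy and stationary measures in Hellinger distance. When one process is a Langevin diffusion, our bound is dimension-free and sharp up to an absolute constant, and the other process may have discontinuous, degenerate or history-dependent noise. It follows that the Stein discrepancy controls total variation in every dimension, and that bounded gradient noise enters stochastic gradient Langevin dynamics only at second order in the step size. A second bound, on the torus, allows state-dependent noise in both processes and yields a horizon-free guarantee for behavior cloning with controlled volatility.

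## 1 Introduction

Learning algorithms usually control local errors, such as the error of a fitted model or policy at a typical state. Their performance depends on the distribution of the states that the resulting dynamics visit. A simulation lemma connects these two quantities [18, 14].

For diffusions with the same noise, the connection is Girsanov's theorem. It bounds the Kullback–Leibler (KL) divergence between path laws by the mean squared difference of the drifts. No derivative of the error is needed and the dimension does not appear, which has made it a standard tool for Langevin algorithms and generative models [26, 7].

Often, however, the noise is wrong as well. Stochastic gradients add an anisotropic covariance that depends on the current parameter [28, 6]. In continuous-time reinforcement learning (RL), a policy may control the volatility [27]. A model with additive noise may be fitted to heteroscedastic data.

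A path reveals its quadratic variation, so an arbitrarily small covariance error can make two path laws singular. Existing bounds on the state distributions either use regularity of the covariance error [3, 4, 17] or hold in a Wasserstein distance [13, 20]. Regression does not control the derivatives of an error, and Wasserstein distances do not control the probabilities of events. Even for a Gaussian reference law, this leaves a familiar gap: in dimension two or more, Stein's method does not bound total variation by the Stein discrepancy [24, 20].

This paper asks whether the mean squared covariance error alone controls the state distribution in a strong distance. We show that it does, provided that one of the two processes is regular.

### 1.1 Our contribution

A covariance error acts on densities through a singular integral operator. This operator is bounded on $L^2$ but not on $L^1$, and the perturbed law need not have a square-integrable density, or any density. Our proofs isolate the region where the two laws differ substantially and show that both give it mass of the order of the squared error.

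- We prove a dimension-free Hellinger bound between a Gibbs measure and the occupancy or stationary measure of an arbitrary perturbation of its Langevin diffusion (Theorem 3.1). The potential may be nonconvex. The dependence on the error and on the condition number is optimal (Proposition 3.2).
- We deduce a guarantee for stochastic gradient Langevin dynamics (SGLD) that assumes no regularity of the gradient noise (Corollary 3.3). We also bound total variation by an absolute multiple of the Stein discrepancy (Corollary 3.4).
- For uniformly elliptic diffusions on the torus, we allow a nonreversible reference with Hölder coefficients. The error may then be averaged under either law (Theorem 3.5). This gives a guarantee for behavior cloning over policies that are only measurable (Corollary 3.6).

To our knowledge, these are the first Hellinger bounds in dimension $d\ge2$ that are linear in the $L^2$ covariance error and require no regularity of that error.

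### 1.2 Related work

One line of work compares solutions of Kolmogorov equations. Bogachev, Röckner and Shaposhnikov [3, 4] bound entropy and total variation by a quantity containing the divergence of the difference of the diffusion matrices. The estimates of [17] also rely on regularity of the coefficients. Fathi and Mikulincer [13] avoid derivatives of the error but work in Wasserstein-type distances. In continuous-time RL, [29] compares occupancy measures in Wasserstein distance under Lipschitz conditions.

A second line concerns Stein kernels. Ledoux, Nourdin and Peccati [20] show that the Stein discrepancy controls the Wasserstein distance, and that together with Fisher information it controls entropy. Nourdin, Peccati and Swan [24] obtain multivariate total variation bounds with a logarithmic loss, under further conditions. We use the smoothing argument of [20] at large scales. Its estimate diverges logarithmically at small scales, and removing that divergence is our main step.

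A third line studies SGLD. Treating gradient noise as a drift error leaves a term proportional to its variance [26, 2]. Das, Nagaraj and Raj [10] reduce this to first order in the step size. The second-order KL bounds of [21] use smoothness of the stochastic gradients.

Finally, our tools come from analysis. The obstacle problem in Appendix B is a vector-valued form of partial balayage [16], with an $L^1$ estimate in the style of [5]. Obstacle problems replace Calderón–Zygmund cubes in the dimension-free weak-type estimate of [25]. Appendix C adapts the estimates of Fabes and Stroock [12] for Green's functions and the stopping-cube argument of Coifman and Fefferman [8].

## 2 Preliminaries

We write $|\cdot|$ for the Euclidean and Frobenius norms, and $A:B=\operatorname{tr}(A^\top B)$. The Hellinger distance is defined by $H^2(\mu,\pi)=\int(\sqrt{d\mu}-\sqrt{d\pi})^2$. It satisfies $\mathrm{TV}^2\le H^2\le\mathrm{KL}$.

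### 2.1 Occupancy measures

Consider an Itô process
$$dX_t=b_t\,dt+\sqrt{2A_t}\,dW_t,\qquad X_0\sim\nu,$$
with adapted coefficients. Let $\tau$ be an independent exponential time of rate $\rho>0$. The *occupancy measure* $\mu$ is the law of $X_\tau$. For integrable coefficients, Itô's formula gives
$$\rho\int\psi\,d(\mu-\nu)=\mathbb E\big[A_\tau:\nabla^2\psi(X_\tau)+b_\tau\cdot\nabla\psi(X_\tau)\big],\qquad\psi\in C_c^\infty. \tag{1}$$
A stationary law satisfies the corresponding identity with $\rho=0$.

### 2.2 Langevin reference models

Let $\pi=e^{-U}dx$ be a probability measure on $\mathbb R^d$, and let $L=\Delta-\nabla U\cdot\nabla$.

**Assumption 2.1.** The potential $U$ is $C^\infty$ and $\|\nabla^2U\|_{\rm op}\le\beta$. For some $\alpha\in[0,\beta]$, the Poincaré inequality $\alpha\operatorname{Var}_\pi(\varphi)\le\int|\nabla\varphi|^2d\pi$ holds on $H^1(\pi)$.

We assume no bound on higher derivatives, and we allow $\alpha=0$.

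**Definition 2.2 (Perturbation).** Let $\rho\ge0$ and let $\mu,\nu$ be probability measures. We call $\mu$ a *$(\rho,\nu)$-perturbation* with covariance error $M\in L^2(\mu;\mathbb R^{d\times d})$ and drift error $V\in L^2(\mu;\mathbb R^d)$ if
$$\int(\rho-L)\psi\,d\mu=\rho\int\psi\,d\nu+\int\big(M:\nabla^2\psi+V\cdot\nabla\psi\big)\,d\mu,\qquad\psi\in C_c^\infty. \tag{2}$$

By (1), the occupancy measure of any Itô process with square-integrable errors is such a perturbation, with
$$M(x)=\mathbb E[A_\tau-I\mid X_\tau=x],\qquad V(x)=\mathbb E[b_\tau+\nabla U(X_\tau)\mid X_\tau=x].$$

## 3 Main results

We first state the dimension-free bound and its consequences. We then turn to reference models with state-dependent noise.

### 3.1 A dimension-free bound for Langevin models

**Theorem 3.1 (Simulation lemma).** *There is an absolute constant $C$ with the following property. Under Assumption 2.1, every $(\rho,\nu)$-perturbation with $\alpha+\rho>0$ satisfies*
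$$H^2(\mu,\pi)\le\frac{C}{\alpha+\rho}\Big[(\beta+\rho)\int|M|^2d\mu+\int|V|^2d\mu+\rho\,\mathrm{KL}(\nu|\pi)\Big].$$
*The last term is omitted when $\rho=0$.*

In particular, every stationary law of $dX=-\nabla U(X)dt+\sqrt{2A(X)}\,dW$ satisfies
$$H^2(\mu,\pi)\le C\,\frac\beta\alpha\int|A-I|^2d\mu. \tag{3}$$
The matrix $A$ need not be continuous, bounded or invertible.

**Proof ideas.** Running $\mu$ through the reference semigroup for a short time $t$ converts the covariance error into a drift error that is larger by a factor $t^{-1/2}$. This controls a smoothed version of $\mu$. The difference between $\mu$ and its smoothed version is a singular integral of the error. An obstacle problem splits it into a part that is small in $L^2(\pi)$ and a mean-zero part that lives on a set of small $\pi$-measure. We never estimate the size of the second part. Since its mean is zero and $\mu$ is nonnegative, that set also has small $\mu$-measure. The proof is in Appendix B.

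**Proposition 3.2 (Sharpness).** *The following statements hold with $\rho=0$, $V=0$ and an absolute constant $c>0$.*

1. *In every dimension, $\pi=N(0,I)$ and $\mu=N(0,\Sigma)$ have error $M=\Sigma-I$ and satisfy $H^2\ge c\min(1,|M|^2)$.*
2. *There are examples with arbitrarily large $\beta/\alpha$ in which $H^2\ge c(\beta/\alpha)\int|M|^2d\mu>0$.*
3. *Inequality (3) fails if $H^2$ is replaced by $\mathrm{KL}(\mu|\pi)$, or if the error is averaged under $\pi$.*

### 3.2 Stochastic gradients and Stein discrepancies

SGLD with step size $\eta$, in its usual interpolation, is
$$X_{k\eta+s}=X_{k\eta}-s\big(\nabla U(X_{k\eta})+\xi_k\big)+\sqrt2\,(W_{k\eta+s}-W_{k\eta}),\qquad0\le s\le\eta.$$
We assume that $\xi_k$ has mean zero given the past, is independent of the later Brownian increments, and satisfies $|\xi_k|\le\sigma$. Its law may depend on the past in any way.

**Corollary 3.3 (SGLD).** *Let Assumption 2.1 hold with $\alpha>0$. Let $X_0\sim\nu$, and put $D=\mathrm{KL}(\nu|\pi)+\int U\,d\nu-\inf U$. If $\tau$ is an independent exponential time with mean $T$, then*
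$$H^2\big(\mathrm{Law}(X_\tau),\pi\big)\le\frac C\alpha\Big[\frac DT+\beta^2d\,\eta+\beta\sigma^4\eta^2\Big]$$
*for an absolute constant $C$.*

The first two terms have the form known for exact gradients [2]. Gradient noise therefore does not change the order of the bound as long as $\eta\sigma^4\le\beta d$.

Next, let $\gamma=N(0,I)$. A *Stein kernel* of $\mu$ is a matrix field $A$ with $\int x\cdot w\,d\mu=\int A:\nabla w\,d\mu$ for all $w\in C_c^\infty(\mathbb R^d;\mathbb R^d)$. The *Stein discrepancy* $\mathsf S(\mu|\gamma)$ is the infimum of $\|A-I\|_{L^2(\mu)}$ over these kernels. Taking $w=\nabla\psi$ gives (2) with $\alpha=\beta=1$, $\rho=0$, $M=A-I$ and $V=0$. This proves the following result.

**Corollary 3.4 (Stein discrepancy).** *In every dimension, $\mathrm{TV}(\mu,\gamma)\le H(\mu,\gamma)\le C\,\mathsf S(\mu|\gamma)$ for an absolute constant $C$.*

For example, let $\mu_n$ be the law of the normalized sum of $n$ i.i.d. centered isotropic vectors with Poincaré constant $C_P$. Then $\mathsf S^2(\mu_n|\gamma)\le(C_P-1)d/n$ by [9], so $\mathrm{TV}(\mu_n,\gamma)\le C\sqrt{(C_P-1)d/n}$.

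### 3.3 State-dependent volatility

We now work on the torus $\mathbb T^d$. Call a Borel pair $(a,b)$ *$\kappa$-elliptic* if $a$ is symmetric, $\kappa^{-1}I\preceq a\preceq\kappa I$ and $|b|\le\kappa$. The equation $dX=b(X)dt+\sqrt{2a(X)}\,dW$ then has a weak solution [19], which need not be unique [23]. Our statements apply to every weak solution.

**Theorem 3.5 (Simulation lemma under either law).** *Let $(a,b)$ and $(\tilde a,\tilde b)$ be $\kappa$-elliptic. Suppose that $(a,b)$ is $\theta$-Hölder with constant $\kappa$, for some $\theta\in(0,1)$. Let $\mu,\tilde\mu$ be their occupancy measures, with rate $\rho\in(0,1]$ and a common initial density taking values in $[\kappa^{-1},\kappa]$. Put $e=(|\tilde a-a|^2+|\tilde b-b|^2)^{1/2}$. Then*
$$H^2(\tilde\mu,\mu)\le C\min\Big\{\int e^2d\mu,\ \int e^2d\tilde\mu\Big\},$$
*where $C$ depends only on $d,\kappa,\theta$.*

**Proof ideas.** The density of $\tilde\mu$ may be unbounded, but it satisfies a reverse Hölder inequality. We sharpen this inequality so that the tails of the density are proportional to the squared distance that we want to bound. A duality argument then absorbs the tails. The proof is in Appendix C.

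To apply the theorem, let $a(x,u)$ and $b(x,u)$ be Borel and $\kappa$-elliptic for each action $u$ in a Polish space. As in [27], a policy $p(du|x)$ generates the diffusion whose coefficients are averaged over $p(\cdot|x)$. Let $\mu^p$ be its occupancy measure, with $\rho$ and the initial law as in Theorem 3.5. For a cost $c(x,u)\in[0,1]$, put $J_c(p)=\int c\,d(\mu^p\otimes p)$.

**Corollary 3.6 (Behavior cloning).** *Let $\Pi$ be a finite class of Borel policies with densities relative to a common action measure. Suppose that the averaged coefficients of the expert $p^*\in\Pi$ are $\theta$-Hölder with constant $\kappa$. Let $\hat p$ maximize over $\Pi$ the likelihood of $n$ independent pairs drawn from $\mu^{p^*}\otimes p^*$. With probability at least $1-\delta$, simultaneously for all costs,*
$$\big|\sqrt{J_c(\hat p)}-\sqrt{J_c(p^*)}\big|\le C(d,\kappa,\theta)\sqrt{\frac{\log(|\Pi|/\delta)}n}.$$

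The constant does not depend on the horizon $1/\rho$, the action space, or the regularity of the learned policy.

## 4 Limitations and conclusion

Mean squared errors in the noise covariance control occupancy and stationary measures in Hellinger distance, even though they do not control path laws. Our dimension-free bound requires a reversible reference with additive noise. For general references, our bound is on the torus and its constant depends on the dimension. Both concern a random time or a stationary law, and we make no claim about a fixed time. The behavior cloning result uses averaged dynamics and independent samples.

---

The appendices are organized as follows. Appendix A fixes a normalization and records semigroup estimates. Appendix B proves Theorem 3.1, and Appendix C proves Theorem 3.5. Appendix D treats the examples and applications. In Appendices A and B, $C$ denotes an absolute constant that may change between lines.

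## A Preliminaries and auxiliary results

### A.1 Normalization and semigroup estimates

The change of variables $x\mapsto cx$ divides $\alpha,\beta,\rho$ and $|V|^2$ by $c^2$. It leaves $M$ and both sides of Theorem 3.1 unchanged. We may therefore assume
$$\beta+\rho=1/32.$$
We may also replace $M$ by its symmetric part. Put
$$E=\mathbb R^{d\times d}\times\mathbb R^d,\qquad\mathcal D\psi=(\nabla^2\psi,\nabla\psi),\qquad\Xi=(M,V),$$
and write $S=\|\Xi\|_{L^2(\mu)}$ and $D_0=\mathrm{KL}(\nu|\pi)$. It suffices to prove
$$H^2(\mu,\pi)\le C\,\frac{S^2+\rho D_0}{\alpha+\rho}. \tag{4}$$

Let $\|\cdot\|_p$ be the norm of $L^p(\pi)$. Write $P_t=e^{tL}$ and $R=(1-L)^{-1}=\int_0^\infty e^{-t}P_t\,dt$. These Markov operators act componentwise on vector-valued functions, and on the right on measures.

We use three standard facts [1, Section 3.2 and Theorem 4.7.2]. The space $C_c^\infty$ is a core for the self-adjoint operator $L$. For $\varphi\in C_c^\infty$ and bounded $w$,
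$$|\nabla P_t\varphi|^2\le e^{2\beta t}P_t|\nabla\varphi|^2,\qquad|\nabla P_tw|^2\le\Big(\frac1{2t}+\beta\Big)P_t|w|^2. \tag{5}$$
Summing over components shows that the second bound also holds for vector-valued $w$, with the Frobenius norm. Integrating its square root against $e^{-t}dt$ gives
$$\|\nabla Rw\|_p\le2\|w\|_p,\qquad p\in\{2,\infty\}. \tag{6}$$
Direct differentiation gives
$$(1-L)\partial_i\psi=\partial_i(1-L)\psi-(\nabla^2U\,\nabla\psi)_i. \tag{7}$$

**Lemma A.1 (Hessian estimates).**

1. *For $\psi\in\operatorname{Dom}(L)$, we have $\|\mathcal D\psi\|_2\le\|(1-L)\psi\|_2$.*
2. *For $\varphi\in C_c^\infty$ and $0<t\le1$, we have $|\mathcal DP_t\varphi|^2\le Ct^{-1}P_t|\nabla\varphi|^2$.*

*Proof.* For $\psi\in C_c^\infty$, Bochner's identity gives $\|\nabla^2\psi\|_2^2\le\|L\psi\|_2^2+\beta\|\nabla\psi\|_2^2$. Also,
$$\|(1-L)\psi\|_2^2=\|\psi\|_2^2+2\|\nabla\psi\|_2^2+\|L\psi\|_2^2.$$
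The first claim follows by density.

The field $w_t=\nabla P_t\varphi$ is bounded for $t\le1$ and solves $\partial_tw=Lw-\nabla^2U\,w$. Hence
$$w_t=P_tw_0-\int_0^tP_s(\nabla^2U\,w_{t-s})\,ds.$$
Differentiating and applying both parts of (5) gives
$$|\nabla w_t|\le\big(t^{-1/2}+2\beta e^\beta\sqrt t\big)\big(P_t|\nabla\varphi|^2\big)^{1/2}.$$
Together with the first part of (5), this proves the second claim. ∎

Fix $\chi\in C_c^\infty$ with values in $[0,1]$ and equal to one on the unit ball. Put $\chi_r(x)=\chi(x/r)^2$. As $r\to\infty$, both $\mathcal D\chi_r$ and $|\nabla\chi_r|^2/\chi_r$ tend to zero uniformly. Since $\nabla U$ grows at most linearly, $L\chi_r$ is uniformly bounded and tends to zero pointwise.

### A.2 A Huber form of the Hellinger distance

Let $q(t)=t^2/2$ for $|t|\le1$ and $q(t)=|t|-1/2$ otherwise. Then
$$|t|-\tfrac12\le q(t)\le|t|,\qquad q(s+t)\le2q(s)+t^2.$$
For a finite signed measure with Lebesgue decomposition $m=f\pi+m^\perp$, define
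$$\mathcal J(m)=\int q(f-1)\,d\pi+\|m^\perp\|=\sup_{\varphi\in C_b,\ |\varphi|\le1}\Big\{\int\varphi\,d(m-\pi)-\frac12\int\varphi^2d\pi\Big\}.$$
Here $\|\cdot\|$ is the variation norm. The equality follows by optimizing pointwise and approximating the optimizer in $L^1(|m|+\pi)$.

The second formula shows that $\mathcal J$ is convex, weakly lower semicontinuous and $1$-Lipschitz in variation. With Jensen's inequality, it also gives $\mathcal J(mP_t)\le\mathcal J(m)$. For probability measures, comparing integrands yields
$$\tfrac12H^2(m,\pi)\le\mathcal J(m)\le3H^2(m,\pi). \tag{8}$$

## B The dimension-free bound

By Lemma A.1, the adjoint $\mathcal T=(\mathcal DR)^*:L^2(\pi;E)\to L^2(\pi)$ is a contraction. We first describe its action on functions that are small in $L^1$.

### B.1 An obstacle decomposition

**Lemma B.1 (Obstacle problem).** *Every $h\in L^2(\pi;E)$ can be written as $h=g+(1-L)u$, where the components of $u$ lie in $\operatorname{Dom}(L)$ and*
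$$|g|\le1,\qquad|g|=1\ \text{ a.e. on }\{u\ne0\},\qquad\|g\|_1\le\|h\|_1.$$

*Proof.* Let $\mathsf P$ be the projection onto the unit ball of $E$. The map $y\mapsto y-\mathsf Py$ is $1$-Lipschitz, and $|y-\mathsf Py|=|y|-|\mathsf Py|$. The operator $(1+n-L)^{-1}$ has norm at most $1/(1+n)$ on $L^1(\pi;E)$ and on $L^2(\pi;E)$. Thus
$$u\longmapsto(1+n-L)^{-1}\big(h+nu-\mathsf P(nu)\big)$$
is a strict contraction of $L^2(\pi;E)$. Let $u_n$ be its fixed point and put $g_n=\mathsf P(nu_n)$. Then $h=g_n+(1-L)u_n$, and
$$(1+n)\|u_n\|_1\le\|h\|_1+n\|u_n\|_1-\|g_n\|_1.$$
In particular, $\|g_n\|_1\le\|h\|_1$.

Along a subsequence, $g_n$ converges weakly in $L^2$ to some $g$ with $|g|\le1$ and $\|g\|_1\le\|h\|_1$. Then $u_n$ converges weakly to $u=R(h-g)$. By Lemma A.1, the $u_n$ are bounded in $H^2_{\rm loc}$, so a further subsequence converges almost everywhere. On $\{u\ne0\}$, it follows that $g_n\to u/|u|$ almost everywhere. Hence $g=u/|u|$ there. ∎

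Let $\mathcal D^*$ be the formal adjoint of $\mathcal D$ in $L^2(\pi)$. It is a second-order differential operator with smooth coefficients.

**Lemma B.2 (Commutation).** *There is a linear map $K$ such that every $E$-valued $u$ with components in $\operatorname{Dom}(L)$ satisfies*
$$\mathcal T(1-L)u=\mathcal D^*u+\mathcal TKu,\qquad\|Ku\|_p\le\tfrac18\|(1-L)u\|_p\quad(p=1,2).$$
*Moreover, $\mathcal D^*u$ has $\pi$-mean zero and vanishes almost everywhere on $\{u=0\}$.*

*Proof.* First let $u=(Q,v)\in C_c^\infty$. Define the vector field $\operatorname{div}_\pi Q$ by
$$\int\operatorname{div}_\pi Q\cdot w\,d\pi=-\int\sum_{i,j}Q_{ij}\,\partial_iw_j\,d\pi.$$
Applying (7) twice gives
$$(1-L)\partial_i\partial_j\psi=\partial_i\partial_j(1-L)\psi-\partial_i(\nabla^2U\,\nabla\psi)_j-(\nabla^2U\,\nabla^2\psi)_{ij}.$$
Pair this identity with $Q$, and pair (7) with $v$. For $\psi\in C_c^\infty$, we obtain
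$$\int(1-L)u\cdot\mathcal D\psi\,d\pi=\int\mathcal D^*u\,(1-L)\psi\,d\pi+\int Ku\cdot\mathcal D\psi\,d\pi,$$
where
$$Ku=\big(-\nabla^2U\,Q,\ \nabla^2U(\operatorname{div}_\pi Q-v)\big).$$
This proves the identity, because $(1-L)C_c^\infty$ is dense in $L^2(\pi)$.

To bound $K$, take a vector field $w\in C_c^\infty$ and put $y=Rw$. By (7),
$$\partial_iw_j=(1-L)\partial_iy_j+(\nabla^2U\,\nabla y_j)_i.$$
Let $p'$ be conjugate to $p$. Using (6) and $\|Q\|_p\le\|(1-L)Q\|_p$, we get
$$\Big|\int\operatorname{div}_\pi Q\cdot w\,d\pi\Big|\le\big(\|(1-L)Q\|_p+\beta\|Q\|_p\big)\|\nabla y\|_{p'}\le3\|(1-L)u\|_p\|w\|_{p'}.$$
Therefore
$$\|Ku\|_p\le\beta\big(\|u\|_p+\|\operatorname{div}_\pi Q\|_p\big)\le4\beta\|(1-L)u\|_p,$$
and $4\beta\le1/8$. Also, $\int\mathcal D^*u\,d\pi=0$ because $\mathcal D1=0$.

For general $u$, take $u_n\in C_c^\infty$ converging to $u$ in the graph norm. The bounds and the identity show that $Ku_n$ and $\mathcal D^*u_n$ converge in $L^2(\pi)$, hence also in $L^1(\pi)$. The limit of $\mathcal D^*u_n$ is $\mathcal D^*u$, since $u_n\to u$ in $H^2_{\rm loc}$. All the properties above pass to the limit. Finally, the first and second derivatives of an $H^2_{\rm loc}$ function vanish almost everywhere on its zero set, by two applications of [15, Lemma 7.7]. ∎

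**Lemma B.3 (Decomposition).** *For every $h\in L^2(\pi;E)$, there are $G,B\in L^2(\pi)$ and a Borel set $\Omega$ such that $\mathcal Th=G+B$ and*
$$\|G\|_2^2\le4\|h\|_1,\qquad\pi(\Omega)\le2\|h\|_1,\qquad B=0\ \text{ a.e. off }\Omega,\qquad\int B\,d\pi=0.$$

*Proof.* Start from $h_0=h$. Decompose $h_j=g_j+(1-L)u_j$ by Lemma B.1, and set $h_{j+1}=Ku_j$. Lemma B.2 gives
$$\mathcal Th_j=\mathcal Tg_j+\mathcal D^*u_j+\mathcal Th_{j+1},\qquad\|h_{j+1}\|_p\le\tfrac18\big(\|h_j\|_p+\|g_j\|_p\big).$$
With $p=1$, this yields $\|h_j\|_1\le4^{-j}\|h\|_1$. Both $\|g_j\|_2^2$ and $\pi(u_j\ne0)$ are at most $\|g_j\|_1\le4^{-j}\|h\|_1$. With $p=2$, it then follows that $\|h_j\|_2\to0$.

Take $G=\mathcal T\sum_jg_j$ and $\Omega=\bigcup_j\{u_j\ne0\}$. The function $B=\mathcal Th-G$ is the $L^2$ limit of the partial sums of $\sum_j\mathcal D^*u_j$, so it has the stated properties. ∎

### B.2 Small scales

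**Lemma B.4 (Removing the smoothing).** *Let $\mu$ be a finite nonnegative measure and $\omega$ a finite signed measure. Let $\Xi=(M,V)$ have norm $S<\infty$ in $L^2(\mu)$. If*
$$\int(1-L)\psi\,d\mu=\int\psi\,d\omega+\int\Xi\cdot\mathcal D\psi\,d\mu,\qquad\psi\in C_c^\infty, \tag{9}$$
*then $\mathcal J(\mu)\le C\big(\mathcal J(\omega R)+S^2\big)$.*

*Proof.* *Square-integrable densities.* Suppose first that $f=d\mu/d\pi$, $d\omega/d\pi$ and $h=f\Xi$ exist and lie in $L^2(\pi)$. Let $\bar f=R(d\omega/d\pi)$, which is the density of $\omega R$. Equation (9) says that $f=\bar f+\mathcal Th$.

Split $h=h'+h''$, where $h'=h\mathbf 1_{\{f\le2\}}$. Since $f\le4q(f-1)$ when $f>2$, the Cauchy–Schwarz inequality gives
$$\|h'\|_2^2\le2S^2,\qquad\|h''\|_1\le S\,\mu(f>2)^{1/2}\le2S\sqrt{\mathcal J(\mu)}.$$
Apply Lemma B.3 to $h''$. Then $f-1=F+B$, where $F=\bar f-1+\mathcal Th'+G$ satisfies
$$\int q(F)\,d\pi\le C\big(\mathcal J(\omega R)+S^2+\|h''\|_1\big).$$

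Outside $\Omega$, we have $q(f-1)=q(F)$. On $\Omega$, nonnegativity of $f$ gives $q(f-1)\le|f-1|\le(f-1)+2$. Since $\int_\Omega B\,d\pi=0$,
$$\int_\Omega q(f-1)\,d\pi\le\int_\Omega F\,d\pi+2\pi(\Omega)\le\int_\Omega q(F)\,d\pi+\tfrac52\pi(\Omega).$$
Adding the two regions yields
$$\mathcal J(\mu)\le C\Big(\mathcal J(\omega R)+S^2+S\sqrt{\mathcal J(\mu)}\Big).$$
Young's inequality absorbs the last term.

*General measures.* Test (9) with $\chi_r\psi$. This shows that (9) holds for
$$\mu_r=\chi_r\mu,\qquad\omega_r=\chi_r\omega+(L\chi_r+\Xi\cdot\mathcal D\chi_r)\mu,\qquad\Xi_r=\Big(M,\ V+2(I+M)\frac{\nabla\chi_r}{\chi_r}\Big).$$
As $r\to\infty$, we have $\mu_r\to\mu$ and $\omega_r\to\omega$ in variation, and $\limsup\|\Xi_r\|_{L^2(\mu_r)}\le S$.

Next, let $\zeta$ have a smooth density supported in the unit ball, and test with $x\mapsto\mathbb E\psi(x+\varepsilon\zeta)$. Then (9) holds for the convolutions $\mu_{r,\varepsilon},\omega_{r,\varepsilon}$ of $\mu_r,\omega_r$ with the law of $\varepsilon\zeta$. The new error field is the conditional average, given $x+\varepsilon\zeta$, of
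$$\Xi_r(x)+\big(0,\ \nabla U(x+\varepsilon\zeta)-\nabla U(x)\big).$$
Its $L^2$ norm is at most $\|\Xi_r\|_{L^2(\mu_r)}+\beta\varepsilon\sqrt{\mu(\mathbb R^d)}$. The three densities required by the first part are now bounded and compactly supported, so that part applies.

By (6), $\|\omega_{r,\varepsilon}R-\omega_rR\|\le2\varepsilon\|\omega_r\|$. Let $\varepsilon\to0$ and then $r\to\infty$. Lower semicontinuity of $\mathcal J$ on the left and its Lipschitz continuity on the right finish the proof. ∎

### B.3 Large scales

**Lemma B.5 (The smoothed measure).** *If $\mu$ satisfies (2), then $\mathcal J(\mu R)\le C(S^2+\rho D_0)/(\alpha+\rho)$.*

*Proof.* For $t>0$, the measure $\mu_t=\mu P_t$ has a smooth positive density $f_t$ relative to $\pi$, which solves $\partial_tf_t=Lf_t$. Put $I_t=\int|\nabla f_t|^2/f_t\,d\pi$.

*Fisher information.* Fix $t\in(0,1]$. For $\varphi\in C_c^\infty$, the function $\psi=P_t\varphi$ is smooth, and $\psi$, $\mathcal D\psi$ and $L\psi$ are bounded. Testing (2) with $\chi_r\psi$ and letting $r\to\infty$ shows that (2) holds for $\psi$. By Lemma A.1,
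$$\rho\int\varphi\,d\mu_t+\int\nabla\varphi\cdot\nabla f_t\,d\pi\le\rho\int\varphi\,d(\nu P_t)+\frac{CS}{\sqrt t}\,\|\nabla\varphi\|_{L^2(\mu_t)}.$$
By mollification, this extends to compactly supported Lipschitz $\varphi$.

Take $\varphi=\chi_r\ell$, where $\ell$ is $\log f_t$ clipped to $[-N,N]$. We can write $\ell\,\nabla f_t=\nabla\Theta(f_t)$ with $|\Theta(f)|\le Nf$. Hence
$$\int\ell\,\nabla\chi_r\cdot\nabla f_t\,d\pi=-\int\Theta(f_t)\,L\chi_r\,d\pi\longrightarrow0.$$
Apply Young's inequality and let $r\to\infty$. This gives
$$\frac12\int|\nabla\ell|^2d\mu_t+\rho\int\ell\,d\mu_t\le\rho\int\ell\,d(\nu P_t)+\frac{CS^2}t.$$
The variational formula for KL and data processing give $\int\ell\,d(\nu P_t)\le D_0+\log(1+e^{-N})$. Letting $N\to\infty$, we obtain
$$I_t+2\rho\,\mathrm{KL}(\mu_t|\pi)\le CS^2/t+2\rho D_0. \tag{10}$$

*Time one.* The Poincaré inequality for $\sqrt{f_1}$ gives
$$2\alpha H^2(\mu_1,\pi)\le4\alpha\operatorname{Var}_\pi\big(\sqrt{f_1}\big)\le I_1.$$
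Combining this with (8), (10) and $H^2\le\mathrm{KL}$ yields
$$\mathcal J(\mu_1)\le C\,\frac{S^2+\rho D_0}{\alpha+\rho}.$$
The same bound holds for $t\ge1$, since $\mathcal J$ decreases along the semigroup.

*Earlier times.* Integration by parts gives
$$\frac d{ds}\int\chi_r\,q(f_s-1)\,d\pi=-\int_{\{f_s<2\}}\chi_r|\nabla f_s|^2d\pi+\int q(f_s-1)\,L\chi_r\,d\pi.$$
Integrate over $[t,1]$ and let $r\to\infty$. The last term vanishes because $q(f_s-1)\le1+f_s$. By (10),
$$\mathcal J(\mu_t)\le\mathcal J(\mu_1)+2\int_t^1I_s\,ds\le\mathcal J(\mu_1)+CS^2\log(1/t)+4\rho D_0.$$
Finally, convexity gives $\mathcal J(\mu R)\le\int_0^\infty e^{-t}\mathcal J(\mu_t)\,dt$. The logarithm is integrable and $\alpha+\rho\le1$, so the claim follows. ∎

### B.4 Simulation lemma: Theorem 3.1

*Proof of Theorem 3.1.* Equation (2) is (9) with $\omega=(1-\rho)\mu+\rho\nu$. By convexity and (8),
$$\mathcal J(\omega R)\le\mathcal J(\mu R)+\rho\,\mathcal J(\nu)\le\mathcal J(\mu R)+3\rho D_0.$$
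Lemmas B.4 and B.5, together with (8), now give (4). ∎

## C State-dependent volatility

In this appendix, constants depend only on $d,\kappa,\theta$ and, where indicated, on an exponent $p$. We write $\lambda$ for Lebesgue measure on $\mathbb T^d$ and $\|\cdot\|_p$ for the norm of $L^p(\lambda)$. The two generators are $L=a:\nabla^2+b\cdot\nabla$ and $\tilde L=\tilde a:\nabla^2+\tilde b\cdot\nabla$. The semigroup of $L$ is $P_t$.

### C.1 Estimates for the two processes

We use three published results.

- A uniformly elliptic diffusion on $\mathbb R^d$ with bounded Hölder coefficients has a transition density that, for $t\le1$, lies between $C^{-1}t^{-d/2}e^{-C|x-y|^2/t}$ and $Ct^{-d/2}e^{-|x-y|^2/(Ct)}$ [22].
- The estimate $\|\mathcal D\psi\|_p\le C_p(\|L\psi\|_p+\|\psi\|_p)$ holds for $1<p<\infty$ [15, Theorem 9.11].
- A process with $\kappa$-elliptic coefficients, started in a ball of radius $r\le1$, spends expected time at most $Cr\lambda(F)^{1/d}$ in a Borel set $F$ before leaving the ball [19, Section 2.2, after scaling]. This also holds conditionally at stopping times.

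**Lemma C.1 (The regular process).** *The density $z$ of $\mu$ lies in $[C_0^{-1},C_0]$ for some constant $C_0$. For smooth $h$, the solution $\psi\in C^2$ of $(\rho-L)\psi=h$ satisfies $\|\mathcal D\psi\|_p\le C_p\|h\|_p$ for $2\le p<\infty$.*

*Proof.* Let $k_t$ be the transition density on the torus. By the Gaussian bounds, $\int k_t(x,y)\,dx$ is bounded above and below by positive constants for $t\le1$. The same is true of $k_t(x,y)$ itself for $t=1$, and hence for all $t\ge1$. This gives the bounds on $z$, and $\|P_th\|_p\le C\|h\|_p$ for all $t$. Doeblin's argument also gives $\operatorname{osc}P_th\le Ce^{-t/C}\|h\|_p$ for $t\ge1$.

The solution is $\psi=\int_0^\infty e^{-\rho t}P_th\,dt$, and it is $C^2$ by Schauder theory. The preceding bounds show that $\|\rho\psi\|_p\le C\|h\|_p$, and that $\|\psi-c\|_p\le C\|h\|_p$ for a suitable real number $c$. Apply the elliptic estimate to $\psi-c$. ∎

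Fix a dyadic $r_0=r_0(d)$ with $4\sqrt d\,r_0<1/2$. All cubes below have side at most $r_0$. We write $3Q$ for the concentric cube with three times the side of $Q$.

**Lemma C.2 (The rough process).** *For every cube $Q$ and Borel set $F\subset3Q$,*
$$\tilde\mu(F)\le C\big(\lambda(F)/\lambda(Q)\big)^{1/d}\,\tilde\mu(Q).$$

*Proof.* Let $Q$ have side $r$ and center $x_Q$. Let $\mathsf B$ and $\mathsf B'$ be the concentric balls of radii $2\sqrt d\,r$ and $4\sqrt d\,r$, so that $3Q\subset\mathsf B$. Set
$$w(x)=r^2\big(e^{-N|y|^2}-e^{-16dN}\big),\qquad y=(x-x_Q)/r.$$
On $\mathsf B'$,
$$(\tilde L-\rho)w\ge e^{-N|y|^2}\big(4N^2|y|^2/\kappa-2Nd\kappa-2N\kappa|y|-1\big).$$
For $N=N(d,\kappa)$ large, this is nonnegative when $|y|\ge1/2$. Thus $(\rho-\tilde L)w\le C\mathbf 1_Q$ on $\mathsf B'$. Moreover, $w=0$ on $\partial\mathsf B'$ and $w\ge r^2/C$ on $\mathsf B$.

Divide the path into excursions, each starting at a hitting time $T_k$ of the closed ball $\mathsf B$ and ending at the next exit from $\mathsf B'$. By Itô's formula for $w$, the conditional expected time in $Q$ during an excursion, discounted from $T_k$, is at least $r^2/C$. By the third result above, the conditional expected time in $F$ is at most $Cr\lambda(F)^{1/d}$. The process visits $F$ only during excursions. Multiplying both estimates by $\rho e^{-\rho T_k}$, taking expectations and summing over $k$ proves the claim. ∎

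### C.2 Simulation lemma under either law: Theorem 3.5

*Proof of Theorem 3.5.* By Lemma C.2, $\tilde\mu$ has a density $\tilde z$ and satisfies $\tilde\mu(3Q)\le C\tilde\mu(Q)$. Chaining neighboring cubes shows that every dyadic cube of side $r_0$ has $\tilde\mu$-measure at least $1/C$. Put
$$\mathcal H=\int\min\big(|\tilde z-z|^2,|\tilde z-z|\big)\,d\lambda,\qquad\mathcal E=\int e^2d\lambda.$$
Since $H^2(\tilde\mu,\mu)\le C_0\mathcal H$, we first bound $\mathcal H$ by a multiple of $\mathcal E$.

*Stopping cubes.* By Lemma C.2, there is $c_1\in(0,1/2]$ such that, for $F\subset Q$,
$$\lambda(F)\le c_1\lambda(Q)\quad\Longrightarrow\quad\tilde\mu(F)\le\tfrac14\tilde\mu(Q). \tag{11}$$
Applying (11) to complements as well, we find that for either ordering $(m,m')$ of $(\lambda,\tilde\mu)$,
$$m(F)\le c_1m(Q)\quad\Longrightarrow\quad m'(F)\le(1-c_1)\,m'(Q). \tag{12}$$

Let $\Omega_t$ be the union of the dyadic cubes with $m'(Q)>t\,m(Q)$. Choose a constant $t_0\ge4C_0$ so large that no cube of side $r_0$ qualifies when $t\ge t_0$. If $Q$ is a maximal qualifying cube, its parent does not qualify. Doubling then gives $m'(Q)\le C_1t\,m(Q)$ for a constant $C_1\ge1$.

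With $\Lambda=C_1/c_1$, it follows that
$$m(\Omega_{\Lambda t}\cap Q)\le\frac{m'(Q)}{\Lambda t}\le c_1m(Q).$$
Applying (12) and summing over maximal cubes gives $m'(\Omega_{\Lambda t})\le(1-c_1)m'(\Omega_t)$. Hence there is a constant $\varepsilon\in(0,1]$ such that
$$m'(\Omega_s)\le Cs^{-\varepsilon}\,m'(\Omega_{t_0}),\qquad s\ge t_0.$$

*Tails.* Take $(m,m')=(\lambda,\tilde\mu)$. Then $\{\tilde z>s\}\subset\Omega_s$ up to a null set. In each maximal cube $Q$ of $\Omega_{t_0}$, the set $\{\tilde z>t_0/2\}$ carries at least half of the $\tilde\mu$-mass. By (11), its Lebesgue measure in $Q$ exceeds $c_1\lambda(Q)\ge c_1\tilde\mu(Q)/(C_1t_0)$. Therefore
$$\tilde\mu(\Omega_{t_0})\le C\lambda(\tilde z>t_0/2).$$

Now take $(m,m')=(\tilde\mu,\lambda)$. Then $\{\tilde z<1/s\}\subset\Omega_s$ up to a null set. Markov's inequality on each maximal cube gives
$$\lambda(\Omega_{t_0})\le2\lambda(\tilde z<2/t_0).$$

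On both $\{\tilde z>t_0/2\}$ and $\{\tilde z<2/t_0\}$, we have $|\tilde z-z|\ge1/(2C_0)$. These sets thus have Lebesgue measure at most $C\mathcal H$, and
$$\tilde\mu(\tilde z>s)+\lambda(\tilde z<1/s)\le Cs^{-\varepsilon}\mathcal H,\qquad s\ge t_0. \tag{13}$$
With $p=1+\varepsilon/2$, integrating the first tail gives $\int_{\{\tilde z>t_0\}}\tilde z^{\,p}\,d\lambda\le C\mathcal H$.

*Duality.* Define $\bar p>2$ by $1/p+2/\bar p=1$. For smooth $h$, let $\psi$ be as in Lemma C.1. Applying (1) to both processes gives
$$\int h(\tilde z-z)\,d\lambda=\int\tilde z\,(\tilde L-L)\psi\,d\lambda\le\int\tilde z\,e\,|\mathcal D\psi|\,d\lambda.$$
Split the last integral according to whether $\tilde z\le t_0$. Hölder's inequality and Lemma C.1 yield
$$\int h(\tilde z-z)\,d\lambda\le C\|e\|_2\|h\|_2+C\mathcal H^{1/p}\|e\|_{\bar p}\|h\|_{\bar p}.$$
By approximation, this holds for all bounded Borel $h$.

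Take $h$ to be $\tilde z-z$ clipped to $[-1,1]$. The left side is then $\mathcal H$, and both $\|h\|_2^2$ and $\|h\|_{\bar p}^{\bar p}$ are at most $\mathcal H$. Since $e$ is bounded, $\|e\|_{\bar p}^{\bar p}\le C\mathcal E$. Thus
$$\mathcal H\le C\mathcal E^{1/2}\mathcal H^{1/2}+C\mathcal E^{1/\bar p}\mathcal H^{1-1/\bar p}.$$
As $\mathcal H$ is finite, this implies $\mathcal H\le C\mathcal E$.

*Changing the averaging measure.* Lemma C.1 gives $\mathcal E\le C_0\int e^2d\mu$. By (13) and $\mathcal H\le C\mathcal E$,
$$\mathcal E\le s\int e^2d\tilde\mu+C\lambda(\tilde z<1/s)\le s\int e^2d\tilde\mu+Cs^{-\varepsilon}\mathcal E.$$
Choosing $s$ to be a large constant gives $\mathcal E\le C\int e^2d\tilde\mu$. ∎

## D Sharpness and applications

### D.1 Sharpness: Proposition 3.2

*Proof of Proposition 3.2.* For the first claim, Gaussian integration by parts gives (2) with $M=\Sigma-I$. By [11, Theorem 1.1], $\mathrm{TV}(\mu,\pi)\ge\min(1,|\Sigma-I|)/100$.

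For the second, let $d=1$ and let $m$ be large. Up to normalization, let $U$ be the convolution of $x\mapsto\big||x|-m\big|$ with a fixed even mollifier supported in $[-1,1]$. Then $\beta$ is an absolute constant, $U=\big||x|-m\big|+O(1)$, and
$$\sup_{x>0}\ \pi([x,\infty))\int_0^xe^{U}\le Ce^m.$$
For an even density, the Poincaré constant is at most four times this supremum [1, Theorem 4.5.1]. We may thus take $\alpha=e^{-m}/(4C)$.

Put $A=1+\mathbf 1_{[1,2]}$, and let $\mu$ have density proportional to $A(x)^{-1}\exp(-\int_0^xU'/A)$. Integration by parts gives (2) with $M=A-1$. Since $U'=-1$ on $[1,2]$, the ratio $d\mu/d\pi$ is bounded above and below by absolute constants. It is constant on each of $(-\infty,1)$ and $(2,\infty)$, and its two values differ by the factor $e^{-1/2}$. Both half-lines have $\pi$-measure at least $1/4$, so $H^2\ge c$. On the other hand,
$$\int M^2d\mu=\mu([1,2])\le Ce^{-m}\le C'\alpha/\beta.$$

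For the third claim, take $\pi=N(0,1)$, $\mu=(1-\varepsilon)\pi+\varepsilon\delta_0$ and $M=-\mathbf 1_{\{0\}}$. Then (2) holds and $\int M^2d\mu=\varepsilon$. However, $\mathrm{KL}(\mu|\pi)=\infty$, and $\int M^2d\pi=0$ although $\mu\ne\pi$. ∎

### D.2 SGLD: Corollary 3.3

*Proof of Corollary 3.3.* We may assume that $D<\infty$, $\beta\eta\le1$ and $\eta\sigma^2\le1$, since the bound is trivial otherwise. Put $\rho=1/T$ and write $\tau=k\eta+s$ with $0\le s<\eta$. By (1), the terms to be represented by $M$ and $V$ in (2) are
$$-\mathbb E\big[\xi_k\cdot\nabla\psi(X_\tau)\big]+\mathbb E\big[(\nabla U(X_\tau)-\nabla U(X_{k\eta}))\cdot\nabla\psi(X_\tau)\big].$$

*Gradient noise as a covariance error.* Condition on $k$, $s$ and the past. Then $X_\tau=x-s\xi+\sqrt{2s}\,Z$, where $x$ is fixed, $\xi=\xi_k$, and $Z$ is an independent standard Gaussian. Since $\xi$ is centered, $\mathbb E[\xi\cdot\nabla\psi(X_\tau+s\xi)]=0$. Therefore
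$$-\mathbb E[\xi\cdot\nabla\psi(X_\tau)]=s\int_0^1\mathbb E\big[\xi\xi^\top:\nabla^2\psi(X_\tau+ts\xi)\big]\,dt.$$
The shift by $ts\xi$ is a shift of $Z$ by $v_t=t\sqrt{s/2}\,\xi$. The right side thus equals
$$\mathbb E\big[s\Lambda\,\xi\xi^\top:\nabla^2\psi(X_\tau)\big],\qquad\Lambda=\int_0^1e^{v_t\cdot Z-|v_t|^2/2}\,dt.$$
Here $\mathbb E[\Lambda^2\mid\xi]\le e^{\eta\sigma^2/2}\le2$. Removing the conditioning and setting $M=\mathbb E[s\Lambda\xi\xi^\top\mid X_\tau]$ gives
$$\int|M|^2d\mu\le2\eta^2\sigma^4.$$

*Discretization as a drift error.* Put $u_j=\mathbb EU(X_{j\eta})-\inf U\ge0$. The Hessian bound gives
$$u_{j+1}\le u_j-\tfrac\eta2\,\mathbb E|\nabla U(X_{j\eta})|^2+\tfrac32\beta\eta d.$$
The index $k$ has weights $(1-e^{-\rho\eta})e^{-\rho\eta j}$. Summation by parts with these weights yields $\mathbb E|\nabla U(X_{k\eta})|^2\le2\rho u_0+3\beta d$. Hence $V=\mathbb E[\nabla U(X_\tau)-\nabla U(X_{k\eta})\mid X_\tau]$ satisfies
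$$\int|V|^2d\mu\le\beta^2\big(\eta^2(2\rho u_0+3\beta d)+\eta^2\sigma^2+2\eta d\big)\le2\rho u_0+6\beta^2d\eta.$$
Apply Theorem 3.1, using $(\beta+\rho)/(\alpha+\rho)\le\beta/\alpha$. ∎

### D.3 Behavior cloning: Corollary 3.6

*Proof of Corollary 3.6.* For $p\in\Pi$, put $\mathcal L(p)=\int H^2\big(p(\cdot|x),p^*(\cdot|x)\big)\,d\mu^{p^*}$. We use the standard maximum likelihood argument, as in [14]. The square root of the likelihood ratio of $p$ to $p^*$ has expectation $(1-\mathcal L(p)/2)^n$. By Markov's inequality and a union bound, with probability at least $1-\delta$,
$$\mathcal L(\hat p)\le\frac{2\log(|\Pi|/\delta)}n.$$

At each state $x$, the averaged coefficients of $\hat p$ and $p^*$ differ by at most $C\,\mathrm{TV}(\hat p(\cdot|x),p^*(\cdot|x))$. Theorem 3.5 therefore gives $H^2(\mu^{\hat p},\mu^{p^*})\le C\mathcal L(\hat p)$. By the triangle inequality,
$$H\big(\mu^{\hat p}\otimes\hat p,\ \mu^{p^*}\otimes p^*\big)\le H(\mu^{\hat p},\mu^{p^*})+\sqrt{\mathcal L(\hat p)}\le C\sqrt{\mathcal L(\hat p)}.$$
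Finally, for $0\le c\le1$ and probability measures $P,Q$, the reverse triangle inequality in $L^2$ gives
$$\Big|\Big(\int c\,dP\Big)^{1/2}-\Big(\int c\,dQ\Big)^{1/2}\Big|\le H(P,Q).$$
Applying this to the two state–action laws proves the claim. ∎
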